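\documentclass{article}

\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\rb}{\bar{\rho}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\Vu}{V_{\mathrm{unit}}}
\newcommand{\Vi}{V_{\mathrm{ind}}}
\newcommand{\ULA}{\mathrm{ULA}}
\newcommand{\ILA}{\mathrm{ILA}}

\title{Dominance of Unit-Level Allocation Follows from Comparing Pairs of Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Scarce resources can be directed to individuals by prediction, or to whole units, such as schools, by aggregate statistics. The main theorem of Shirali, Abebe, and Hardt (2024) says that the second method is better when inequality between units is high. Its proof analyzes a constrained optimization problem in three regimes. We replace that analysis with a single step: we multiply two trivial inequalities and average over pairs of units. This proves the theorem's two claims about high and medium inequality, with all constants unchanged. Its third claim, about a high price of prediction, is false as printed. We give a counterexample with four units, prove the claim on the largest possible range of budgets, and supply a valid price threshold for the remaining budgets.
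\end{abstract}

\section{Introduction}
\label{sec:intro}

An agency with a limited budget may pay for a predictor of individual welfare and spend what is left on the people predicted to be worst off. This is individual-level allocation (ILA). It may instead send the entire budget to the poorest schools, hospitals, or neighborhoods and let local administrators choose the recipients. This is unit-level allocation (ULA). The first method loses the price of prediction. The second loses whatever reaches people who did not need it.

\citet{sah} quantify this tradeoff through the Gini index of the units. Their main result, Theorem~4.5 in the arXiv version, gives sufficient conditions for ULA to dominate ILA. The work lies in their Lemma~4.2, which maximizes ULA's loss over all profiles with a given mean and Gini index. Its proof distinguishes three regimes, moves mass between units until three values remain, neglects a few units for rounding, solves the resulting quadratic constraints, and uses a concavity argument to locate the maximum.

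We give a direct proof that works with the given profile throughout. It needs only the definition of the Gini index and elementary algebra, and it neglects no units.

\subsection{Our Results}

\paragraph{A Short Proof.}
Let $\rho_k$ be the share of high-welfare individuals in unit~$k$, with the units sorted in increasing order. The mean and the Gini index determine the average, over pairs of units, of the product $\rho_j(1-\rho_k)$, where $j$ is the smaller index of the pair. We bound each of the two factors from below, and the average becomes a square (Lemma~\ref{lem:pair}). Every part of the dominance theorem (Theorem~\ref{thm:main}) follows from this one bound. The complete proof consists of Equations~\eqref{eq:identity} and~\eqref{eq:translate} and Section~\ref{sec:sufficient}.

\paragraph{A Correction.}
The original theorem has three parts. We prove the first two as stated. The third asserts that, at any level of inequality, ULA dominates once prediction takes more than a critical fraction~$q_c$ of the budget. It cannot be proved as printed, because it omits two qualifications. First, ULA may have to switch to treating everyone in the chosen units; the original proof makes this switch too. Second, the budget must satisfy a further bound. Section~\ref{sec:necessary} shows that both qualifications are needed and that our budget bound is best possible. It also gives a replacement for~$q_c$ at larger budgets. Table~\ref{tab:summary} summarizes the outcome.

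\begin{table}[ht]
\centering
\caption{The three claims in Theorem~4.5 of \citet{sah}.\smallskip}
\begin{tabular}{lll}
Claim & Status & Where \\
\midrule
High inequality & Proved as stated & Theorem~\ref{thm:main}(i) \\
Medium inequality, limited budget & Proved as stated & Theorem~\ref{thm:main}(ii) \\
High price of prediction & False as printed; corrected & Theorem~\ref{thm:main}(iii), Section~\ref{sec:necessary}
\end{tabular}
\label{tab:summary}
\end{table}

\subsection{Related Work}

The model, the thresholds, and the plan of comparing an upper bound for ILA with a lower bound for ULA are due to \citet{sah}. So are the counting argument of Lemma~\ref{lem:count}, which we reprove, and the three-valued profiles behind our counterexamples. We know of no other proof of their theorem. The closest later work is by \citet{jk}, who add privacy constraints to the model. For ULA that treats whole units, their Lemma~9 states an upper bound on the average of the treated~$\rho_k$s in terms of the mean and the Gini index. It does not give the inequality thresholds or the critical value~$q_c$. \citet{ch} study how accurate unit-level estimates need to be, and \citet{mfd} revisit the comparison when outreach has travel costs.

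Our ingredients have classical antecedents. Expressing the Gini index through the minimum of two draws is standard \citep{dorfman,ys}. There is also a link to mean--variance bounds. If $F$ is the distribution function of the $\rho_k$s and $U$ is uniform on $[0,1]$, the average in Equation~\eqref{eq:identity} is the variance of~$F(U)$. Under this translation, Equation~\eqref{eq:quantile} is the inequality of \citet{cantelli}, and our bounds for treating whole units are those of \citet{scarf}, for which \citet{gm} gave a Cauchy--Schwarz argument. Our proofs invoke none of these results.

\section{The Model}
\label{sec:model}

We recall the setting of \citet{sah}. A population is divided into $M$~units of size~$N$. Treating an individual of welfare $w\in[0,1]$ costs~$c$ and yields the value $\min\{\delta,1-w\}$, where $0<\delta\le1$. Individuals with $w>1-\delta$ have \emph{high welfare}. All others have \emph{low welfare} and yield the full value~$\delta$. The budget is~$B$, and treating everyone costs $C\coloneqq MNc$. No allocation yields more than $V^*\coloneqq B\delta/c$.

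\paragraph{Inequality.}
Let $\rho_k$ be the fraction of unit~$k$ with high welfare. Number the units so that $\rho_1\le\dots\le\rho_M$, breaking ties arbitrarily. The mean~$\rb$ of this profile lies in $(0,1)$. Its Gini index and normalized Gini index are
\[
G\coloneqq\frac{1}{2M^2\rb}\sum_{j,k}|\rho_j-\rho_k|\,,
\qquad
\Gh\coloneqq\frac{G}{1-\rb}\,.
\]
The theorem involves a critical value and two thresholds:
\begin{equation}
\label{eq:constants}
q_c\coloneqq\frac{\rb\,(1-\rb-G)}{1-\rb-\rb G}\,,
\qquad
\Gh^{(1)}\coloneqq1-\frac{q}{\rb}\,\frac{1-\rb}{1-q}\,,
\qquad
\Gh^{(2)}\coloneqq1-\frac14\,\frac{q}{\rb}\,\frac{1-\rb}{1-q}\,.
\end{equation}
Here $q\in[0,1)$ is the parameter of ULA described below.

\paragraph{Individual-Level Allocation.}
ILA buys a predictor at a price $p\le B$ and treats the $\lfloor (B-p)/c\rfloor$ individuals it ranks lowest. The predictor may be perfect. We write $\Vi$ for the total value.

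\paragraph{Unit-Level Allocation.}
ULA treats $(1-q)N$ individuals in each of the units $1,\dots,K$. In each such unit, at most $q'N$ recipients come from the $qN$ individuals of highest welfare. This $(q,q')$-within-unit allocation is \emph{effective} if $q>q_c$, and \emph{blind} if $q=q'=0$. We keep the original standing assumption $q'\le(1-\rb)q$. Like the original analysis, we take $K=B/(N(1-q)c)$ to be a positive integer; Remark~\ref{rem:rounding} covers other budgets. We write $\Vu$ for the total value. Throughout, the budget pays for at most $M(1-\rb)$ units, that is,
\[
z\coloneqq\frac{K}{M(1-\rb)}\le1\,.
\]

\paragraph{Dominance.}
For a class of profiles, $\alpha\cdot\ULA\succeq\ILA$ means that $\alpha\Vu\ge\Vi$ for all profiles in the class, all welfares consistent with them, and all ways of breaking ties. We write $\ULA\succ\ILA$ if this holds with $\alpha=1$ and the inequality is strict for some profile.

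\section{The Key Idea}
\label{sec:idea}

The constants in Equation~\eqref{eq:constants} become simple when written in terms of the odds $\omega(x)\coloneqq x/(1-x)$, an increasing function on $[0,1)$. Start from
\[
\min\{x,y\}\,\big(1-\max\{x,y\}\big)=\frac{x+y}{2}-\frac{|x-y|}{2}-xy\,.
\]
Averaging over all ordered pairs of units gives
\begin{equation}
\label{eq:identity}
\frac1{M^2}\sum_{j,k}\min\{\rho_j,\rho_k\}\,\big(1-\max\{\rho_j,\rho_k\}\big)
=\rb\,(1-\rb-G)=(1-\rb)^2\,\omega(q_c)\,.
\end{equation}
The last equality holds because the middle term is the numerator of~$q_c$, and the denominator exceeds it by $(1-\rb)^2$. Thus $\omega(q_c)=(1-\Gh)\,\omega(\rb)$. The sum is nonnegative, so $0\le\Gh\le1$ and $0\le q_c\le\rb$. The thresholds now read
\begin{equation}
\label{eq:translate}
\Gh>\Gh^{(1)}\iff\omega(q)>\omega(q_c)\,,
\qquad\quad
\Gh>\Gh^{(2)}\iff\omega(q)>4\,\omega(q_c)\,.
\end{equation}

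To see where the factor~$4$ comes from, draw two low-welfare individuals independently and uniformly. Let $X$ and $Y$ be the $\rho$-values of their units. Unit~$k$ is drawn with probability proportional to $1-\rho_k$, so Equation~\eqref{eq:identity} says that $\omega(\min\{X,Y\})$ has expectation~$\omega(q_c)$. The treated units contain at most a fraction~$z$ of the low-welfare individuals. If $z\le1/2$, both draws therefore miss the treated units with probability at least~$1/4$. Markov's inequality then gives $\omega(\rho_K)\le4\,\omega(q_c)$. Under high inequality this forces $\rho_K<q$, so in every treated unit the high-welfare individuals all belong to the group that administrators try to skip. Lemma~\ref{lem:pair} proves a slightly stronger bound directly.

\section{Sufficient Conditions for Dominance}
\label{sec:sufficient}

We describe the treated units by their largest value, their mean, and their mean excess over~$q$:
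\[
t\coloneqq\rho_K\,,\qquad
m\coloneqq\frac1K\sum_{k\le K}\rho_k\,,\qquad
e\coloneqq\frac1K\sum_{k\le K}(\rho_k-q)_+\,,
\]
where $x_+\coloneqq\max\{x,0\}$.

\subsection{Bounding the Two Values}

\begin{lemma}[Counting recipients]
\label{lem:count}
We have
\[
\Vi\le\Big(1-\frac pB\Big)V^*
\qquad\text{and}\qquad
\Vu\ge\Big(1-\frac{q'+e}{1-q}\Big)V^*\,.
\]
\end{lemma}
\begin{proof}
ILA has at most $(B-p)/c$ recipients, and each yields at most~$\delta$. In a treated unit~$k$, at most $q'N$ recipients lie in the top $q$~fraction, and only $(\rho_k-q)_+N$ high-welfare individuals lie outside it. So at most $(q'+e)KN$ of ULA's $(1-q)KN=B/c$ recipients yield less than~$\delta$.
\end{proof}

\subsection{Bounding the Treated Units}

The next lemma takes the place of the optimization problem.

\begin{lemma}[Pair bound]
\label{lem:pair}
We have $t<1$. If $t>0$, then
\begin{equation}
\label{eq:pair}
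\omega(t)\,\Big(1-z\,\frac{t-m}{t}\Big)^2\le\omega(q_c)\,.
\end{equation}
\end{lemma}
\begin{proof}
If $t=1$, then $M(1-\rb)=\sum_k(1-\rho_k)<K$, contrary to $z\le1$. For $0<t<1$, put
\[
y_k\coloneqq\min\{1,\rho_k/t\}-\rho_k\ge0\,.
\]
For all $j$ and $k$ we have $\rho_j\ge\omega(t)\,y_j$ and $1-\rho_k\ge y_k$. Hence the $(j,k)$ term in Equation~\eqref{eq:identity} is at least $\omega(t)\,y_jy_k$. Averaging gives $(1-\rb)^2\,\omega(q_c)\ge\omega(t)\,\bar y^2$, where the mean of the $y_k$s is
\[
\bar y=\frac{Km/t+M-K}{M}-\rb=(1-\rb)\Big(1-z\,\frac{t-m}{t}\Big)\,.\qedhere
\]
\end{proof}

Since $m\ge0$ and $z\le1$, we obtain in particular
\begin{equation}
\label{eq:quantile}
\omega(t)\,(1-z)^2\le\omega(q_c)\,,
\end{equation}
which also holds when $t=0$.

\subsection{Establishing Dominance}

\begin{thm}[Theorem~4.5 of \citealp{sah}, with its third part corrected]
\label{thm:main}
Suppose that ULA uses a $(q,q')$-within-unit allocation and that $K\le M(1-\rb)$.
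\begin{itemize}
\item[(i)] If $\Gh>\Gh^{(2)}$ and $K\le M(1-\rb)/2$, then the within-unit allocation is effective and
\[
\Vu\ge\Big(1-\frac{q'}{1-q}\Big)V^*\,.
\]
Hence $(1+O(q'))\cdot\ULA\succeq\ILA$, and $\ULA\succ\ILA$ whenever $p/B>q'/(1-q)$.

\item[(ii)] The same conclusions hold if $\Gh>\Gh^{(1)}$ and
\[
\frac BC<(1-q)\cdot\max\Big\{1-\frac{\rb}{q},\;(1-\rb)\Big(1-\sqrt{\frac{q_c}{q}}\Big)\Big\}\,.
\]

\item[(iii)] Let $u\coloneqq1-2z(1-q_c)$. At any level of inequality, if $u\ge0$ and $q\le uq_c$, then $\Vu\ge(1-q_c)V^*$. Hence $\ULA\succ\ILA$ whenever $p/B>q_c$. In particular, the blind allocation has this guarantee for all budgets with
\begin{equation}
\label{eq:range}
\frac BC\le\frac{1-\rb}{2(1-q_c)}\,.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
The dominance claims follow from the bounds on~$\Vu$ and from $\Vi\le(1-p/B)V^*$. The factor $1+O(q')$ is $(1-q)/(1-q-q')$. It remains to prove effectiveness and the bounds on~$\Vu$.

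\emph{Parts (i) and (ii).} Equation~\eqref{eq:translate} gives $q>q_c$ in both cases. We show that $t<q$. Then $e=0$, and Lemma~\ref{lem:count} gives the bound on~$\Vu$.

In~(i) we have $z\le1/2$, so Equations~\eqref{eq:quantile} and~\eqref{eq:translate} give $\omega(t)\le4\,\omega(q_c)<\omega(q)$.

In~(ii), since $B/C=(1-q)K/M$, either $1-K/M>\rb/q$ or $1-z>\sqrt{q_c/q}$. In the first case, $\rb\ge(1-K/M)\,t$ gives $t<q$. In the second, $(1-z)^2>q_c/q\ge\omega(q_c)/\omega(q)$, so Equation~\eqref{eq:quantile} gives $\omega(t)<\omega(q)$.

\emph{Part (iii).} We show that $e+q\le q_c$. Then $q'+e\le q_c-\rb q\le q_c(1-q)$, and Lemma~\ref{lem:count} finishes the proof. As $q\le q_c$, the claim is clear if $t\le q_c$. So let $t>q_c$. Apply $(1-x)^2\ge1-2x$ in Equation~\eqref{eq:pair} and clear denominators to get
\[
(1-q_c)\big(t-2z(t-m)\big)\le q_c(1-t)\,,
\qquad\text{that is,}\qquad
m+u(t-m)\le q_c\,.
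\]
We have $q/t\le u\le1$, and $(\rho_k-q)_+\le(1-q/t)\,\rho_k$ for $k\le K$. Therefore
\[
e+q\le m+\frac qt\,(t-m)\le m+u(t-m)\le q_c\,.
\]
For the blind allocation, $B/C=z(1-\rb)$, so Equation~\eqref{eq:range} says exactly that $u\ge0$.
\end{proof}

The range in Equation~\eqref{eq:range} includes every budget that pays for at most $M(1-\rb)/2$ units. When $q_c\ge1/2$, it includes every budget allowed by the original theorem.

\begin{remark}[Rounding]
\label{rem:rounding}
If $B/c$ is an integer but $K$ is not, ULA can spend the remainder on a uniformly random subset of the next unit's recipients, as in \citet{jk}. The theorem then holds for the expected value. The proofs are the same, with $t=\rho_{\lceil K\rceil}$ and with the last unit given weight $K-\lfloor K\rfloor$ in~$m$ and~$e$.
\end{remark}

\section{Necessary Conditions for the Price Threshold}
\label{sec:necessary}

As printed, the third part of the original theorem claims $\ULA\succ\ILA$ whenever $p/B>q_c$ and $K\le M(1-\rb)$. Its proof handles the case $q\le uq_c$, with the same~$u$ as ours, and otherwise switches to the blind allocation. It does not check that $u\ge0$ after the switch, and the conclusion can fail when $u<0$. In the examples below, every welfare is $0$ or~$1$ and predictions are perfect.

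\begin{example}[The budget bound is needed]
\label{ex:budget}
Take $M=4$, $N=50$, $c=1$, $B=100$, $q=q'=0$, and the profile $(0,\frac12,\frac12,1)$. Then $\rb=1/2$, $G=3/8$, $q_c=1/5$, and $K=2=M(1-\rb)$. ULA reaches $50+25$ low-welfare individuals, so $\Vu=75\,\delta$. Let $p=21$, so that $p/B>q_c$. ILA treats $79$ of the $100$ low-welfare individuals, and $\Vi=79\,\delta>\Vu$.
\end{example}

\begin{example}[The switch is needed]
Take $N=20$ and $\rho_k=1/4$ for all~$k$, so that $q_c=1/4$. Let $q=1/2$ and $q'=1/4\le(1-\rb)q$. The ten recipients in a treated unit may include all five of its high-welfare members. Then $\Vu=V^*/2$ for every $K\le M(1-\rb)$. With $p/B=0.3>q_c$, ILA obtains $0.7\,V^*$.
\end{example}

The failure in Example~\ref{ex:budget} begins exactly where Equation~\eqref{eq:range} ends.

\begin{proposition}[The budget bound is best possible]
\label{prop:sharp}
Let $\rb\in(0,1)$, $G\in(0,1-\rb)$, and $\kappa$ be rational numbers with
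\[
\frac{1-\rb}{2(1-q_c)}<\kappa\le1-\rb\,.
\]
There is an instance with mean~$\rb$, Gini index~$G$, $B/C=\kappa$, and $p/B>q_c$ in which ILA yields strictly more than blind ULA.
\end{proposition}

The proof uses profiles with values in $\{0,t,1\}$, for which the pair bound is an equality. A higher price restores dominance at these budgets.

\begin{proposition}[A price threshold for all budgets]
\label{prop:all}
For every $K\le M(1-\rb)$, blind ULA satisfies $\Vu\ge(1-\theta)V^*$, where
\[
\theta\coloneqq\frac{\sqrt{\omega(q_c)+(1-z)^2}-(1-z)}{2z}\,.
\]
Hence $\ULA\succ\ILA$ whenever $p/B>\theta$.
\end{proposition}

This follows by eliminating~$t$ from the pair bound. At $u=0$ we have $\theta=q_c$, so the two thresholds meet. In Example~\ref{ex:budget} we have $\theta=1/4$, which is exactly the fraction that ULA loses. Both propositions are proved in Appendix~\ref{sec:missing}.

\section{Discussion}

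The proof gives a meaning to the constants of \citet{sah}. The odds of~$q_c$ are the expected odds of high welfare in the poorer of two units, each found by sampling a person in need. The factor~$1/4$ in the high-inequality threshold and the square root in the budget condition both arise because there are two draws.

The correction leaves the conclusions about high and medium inequality intact. It affects only the guarantee that rests on the price of prediction alone. We have not reexamined the original paper's further results on nondominance, heterogeneous effects, or learning. Its analysis of heterogeneous effects also moves mass between units under a Gini constraint, and it would be interesting to know whether a pair bound shortens that argument too.

\appendix

\section{Missing Proofs}
\label{sec:missing}

Theorem~\ref{thm:main} does not depend on this appendix.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
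Put $z=\kappa/(1-\rb)$. The hypotheses give $0<q_c<\rb$ and $u=1-2z(1-q_c)<0$. For a small rational $v\in(0,z)$, define~$t$ by $\omega(t)(1-v)^2=\omega(q_c)$. Then
\[
t=\frac{q_c}{q_c+(1-q_c)(1-v)^2}=q_c\big(1+2(1-q_c)v+O(v^2)\big)\,.
\]
Give the value~$0$ to a fraction $f_0=(1-\rb)v$ of the units, the value~$t$ to a fraction $f_t=(1-\rb)(1-v)/(1-t)$, and the value~$1$ to the rest. This is possible for small~$v$, because $f_0+f_t\to(1-\rb)/(1-q_c)<1$ as $v\to0$. All these numbers are rational, so suitable $M$ and~$N$ realize them, with $K=\kappa M$ an integer.

The average of $1-\rho_k$ is $f_0+f_t(1-t)=1-\rb$, so the mean is~$\rb$. The left side of Equation~\eqref{eq:identity} equals $f_t^2\,t(1-t)=(1-\rb)^2\omega(q_c)$, so the Gini index is~$G$. Since $f_0<\kappa\le1-\rb\le f_0+f_t$, the treated units have mean
\[
m=t\Big(1-\frac vz\Big)=q_c\Big(1-\frac uz\,v+O(v^2)\Big)\,,
\]
which exceeds~$q_c$ for small $v>0$. Fix such a~$v$ and let every welfare be $0$ or~$1$. Then $\Vu=(1-m)V^*$. After replacing $N$ by a large multiple, we can choose a multiple~$p$ of~$c$ with $q_c<p/B<m$. There are $MN(1-\rb)\ge B/c$ low-welfare individuals, so perfect predictions give $\Vi=(1-p/B)V^*>\Vu$.
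\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
For the blind allocation $e=m$, so by Lemma~\ref{lem:count} it suffices to show $m\le\theta$. This is clear if $t=0$. Otherwise, taking square roots in Equation~\eqref{eq:pair} gives $(1-z)t+zm\le\sqrt{\omega(q_c)\,t(1-t)}$. Hence
\[
2zm+(1-z)\le\sqrt{\omega(q_c)}\cdot2\sqrt{t(1-t)}+(1-z)(1-2t)\le\sqrt{\omega(q_c)+(1-z)^2}\,,
\]
by the Cauchy--Schwarz inequality and the identity $4t(1-t)+(1-2t)^2=1$.
\end{proof}

\end{document}
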